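# Joint Agent-Interpolation of Distributed Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agent-interpolation explains a conflict between two parties by a formula that mentions only their common agents. This paper treats any finite number of parties. Each party has its own set of agents, and all parties share the propositional variables. A *joint interpolant* reduces their conflict to a propositional contradiction among statements that at least two of them can express.

For **K**, **KD**, **KT** and **S5** with distributed knowledge, we prove that every conflict has a joint interpolant exactly when the family of agent sets is *locally acyclic*. For the edges of a graph, this means triangle-free. We then fix the family and ask whether given formulas have a joint interpolant. Over **K**, **KD** and **KT**, this problem is PSPACE-complete if, for each agent, the sets containing that agent form an acyclic family. Otherwise it is TOWER-complete. Over **S5**, it is undecidable whenever the sets containing some three given agents form a cyclic family.

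## 1 Introduction

Craig's interpolation theorem can be read as a statement about two parties: if their assertions conflict, a sentence of their common language explains the conflict. Its semantic counterpart is Robinson's theorem, by which two complete theories that agree on their common language have a common model.

In epistemic logic, agents belong to the vocabulary. Murai and Sano [15] proved interpolation with a condition on agents for several logics of distributed knowledge, and Murai, Liu and Sano [14] treat $\mathbf{K45}_D$, $\mathbf{KD45}_D$ and $\mathbf{S5}_D$. Bílková, Fussner and Kuznets [6] proved a Lyndon version for multi-agent **S5**. Building on Pitts [16] and Bílková [5], Su [19] gave an algorithm for uniform agent-interpolation in $\mathbf K_D$, $\mathbf{KD}_D$ and $\mathbf{KT}_D$.[^1] Su's motivation is to identify what a group of agents contributes to a logical explanation.

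All these results concern two parties. With three, an explanation can be missing. Consider

$$\langle D_{\{a,b\}}\rangle\top,\qquad K_aK_cp,\qquad K_b\neg K_cp .$$

These formulas are jointly inconsistent in $\mathbf K_D$. Yet parties speaking about $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$ can hold one each, while any two of them agree on everything that both can express.

This paper determines when that can happen. A *cover* assigns a set $A_i$ of agents to each party $i$. Propositional variables are available to all parties. A *joint interpolant* amounts to a finite list of questions, each understood by at least two parties, such that every way of answering them is refuted by some party alone. Acyclicity below is the usual hypergraph notion, namely the existence of a join tree. The *star* of a set of agents consists of the parties that have all these agents. We prove the following.

1. In $\mathbf K_D$, $\mathbf{KD}_D$, $\mathbf{KT}_D$ and $\mathbf{S5}_D$, every conflict has a joint interpolant if and only if, for each $i$, the sets that meet $A_i$ form an acyclic family (Theorem 4.3). Without distributed knowledge, the exact condition is that every agent has an acyclic star (Corollary 4.4).
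2. In $\mathbf K_D$, $\mathbf{KD}_D$ and $\mathbf{KT}_D$, for each fixed cover, the existence of a joint interpolant is PSPACE-complete if every agent has an acyclic star, and TOWER-complete otherwise (Theorem 5.7).
3. In $\mathbf{S5}_D$, it is undecidable whenever some set of three agents has a cyclic star (Theorem 6.1). Three parties and six agents suffice. Without distributed knowledge, the problem for **S5** is decidable for every cover (Proposition 6.2).

We do not classify the decision problem of $\mathbf{S5}_D$ for all covers.

The closest earlier work on several parties is by Amir and McIlraith [1] and by Keisler and Keisler [11]. Their completeness theorems for networks of first-order theories rest on passing interpolants along trees. For probability distributions and database relations, pairwise consistency implies global consistency exactly on acyclic hypergraphs (Vorob'ev [20], Beeri et al. [3]). Our condition allows cycles. On graphs, the classical theorems give the forests, distributed knowledge gives the triangle-free graphs, and individual knowledge gives all graphs.

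Several of our tools have known ancestors. The amalgamation extends the use of bisimulation products in interpolation [13]. The parity constraints in the counterexamples follow the local-to-global literature, in particular [2]. Reducing the existence of interpolants to the existence of bisimilar models is the method of [10]. The counters in the lower bound go back to Stockmeyer [18] and Halpern and Vardi [9], and the tiling argument is of the kind used for product logics [8]. What makes these last two tools applicable is that a cyclic star simulates a second, temporal dimension (Lemma 5.4).

Section 2 fixes the logics, and Section 3 introduces covers and joint interpolants. Sections 4, 5 and 6 prove the three results in turn.

[^1]: As printed, its diamond clause also needs unions of the groups in the antecedent: forgetting $p$ from $K_ap\wedge K_b\neg p$ should give $D_{\{a,b\}}\bot$. Nothing below depends on that algorithm.

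## 2 Syntax and Semantics

Let $\mathsf{Agt}$ be a finite set of agents and $\mathsf{Prop}$ a countably infinite set of variables. A *group* is a non-empty set of agents. Formulas are given by

$$\alpha::=p\mid\bot\mid\neg\alpha\mid\alpha\wedge\alpha\mid D_G\alpha ,$$

where $p\in\mathsf{Prop}$ and $G$ is a group. We write $\langle D_G\rangle$ for $\neg D_G\neg$ and $K_a$ for $D_{\{a\}}$. The set $\mathcal L(A)$ consists of the formulas whose agents lie in $A$. A formula is *prime* if it is a variable or has the form $D_G\alpha$.

**Definition 2.1.** A *model over* $A$ consists of a set of worlds, a valuation, and relations $R_G$ for the groups $G\subseteq A$, with $R_H\subseteq R_G$ whenever $G\subseteq H$. The operator $D_G$ is the box of $R_G$. Every model is a $\mathbf K_D$-model. It is

- a $\mathbf{KD}_D$-model if each $R_{\{a\}}$ is serial;
- a $\mathbf{KT}_D$-model if each $R_G$ is reflexive;
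- an $\mathbf{S5}_D$-model if each $R_G$ is an equivalence relation.

A *frame* is a model without its valuation.

These are the usual pseudo models. They give the same logics as the Hilbert systems and the intersection semantics; see [15, 19] and [14, Fact 2.5]. Unless restricted, $\mathbf L$ denotes any of the four logics, and validity and consistency refer to $\mathbf L$-models.

Validity does not depend on $A$, because models extend to larger sets of agents. For $\mathbf{KT}_D$ and $\mathbf{S5}_D$, give all new groups the identity relation. Otherwise give new singletons the identity and other new groups the empty relation.

**Definition 2.2.** A *$B$-bisimulation* is a bisimulation for all variables and all $R_G$ with $G\subseteq B$. We write $w\sim_Bw'$ if some $B$-bisimulation relates $w$ to $w'$.

**Fact 2.3** ([7, Chapter 2]). Worlds related by $\sim_B$ agree on $\mathcal L(B)$. Between $\omega$-saturated models the converse holds. Since the class of $\mathbf L$-models is first-order definable, every finitely satisfiable set of formulas is true at a world of an $\omega$-saturated $\mathbf L$-model.

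**Definition 2.4.** A *labelled tree* $\mathcal T$ is a rooted tree with a valuation, whose edges are labelled by groups. As a model, its relation $R_G$ consists of the edges whose label includes $G$, directed away from the root. The $\mathbf L$-model $\mathcal T^{\mathbf L}$ is obtained as follows.

- For $\mathbf K_D$, change nothing.
- For $\mathbf{KD}_D$, add an $\{a\}$-loop at each node without an $\{a\}$-successor.
- For $\mathbf{KT}_D$, take the reflexive closure of each $R_G$.
- For $\mathbf{S5}_D$, take the equivalence relation generated by each $R_G$.

**Lemma 2.5.** Let $r$ be the root of $\mathcal T$ and let $M$ be an $\mathbf L$-model. If $\mathcal T,r\sim_BM,w$, then $\mathcal T^{\mathbf L},r\sim_BM,w$.

*Proof.* Call a node *accessible* if all labels on its path from $r$ meet $B$. By induction, every accessible node of $\mathcal T$ is $B$-bisimilar to a world of $M$. Let $Z$ consist of the pairs $(t,u)$ with $t$ accessible and $\mathcal T,t\sim_BM,u$. We show that $Z$ is a $B$-bisimulation between $\mathcal T^{\mathbf L}$ and $M$. Only the forth condition for added pairs needs checking.

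For $\mathbf{KD}_D$, a node in the domain of $Z$ receives no loop for an agent of $B$. For $\mathbf{KT}_D$, loops are matched by loops.

For $\mathbf{S5}_D$, the relations of $M$ are reflexive and transitive. So it suffices to match one step from $t$ to its parent $t'$, where $tZu$ and the label includes a group $G\subseteq B$. Choose $v'$ in $M$ with $t'\sim_Bv'$, and then $v$ with $v'R_Gv$ and $t\sim_Bv$. By symmetry $vR_Gv'$. Since $u\sim_Bv$, there is $u'$ with $uR_Gu'$ and $u'\sim_Bv'$. Hence $t'Zu'$. ∎

## 3 Covers and Structural Properties

**Definition 3.1.** A *cover* is a non-empty finite family $\mathcal H=(A_i)_{i\in I}$ of non-empty sets of agents. Its indices are called *parties*.

A *join tree* of $J\subseteq I$ is a tree on $J$ such that $A_i\cap A_j\subseteq A_k$ whenever $k$ lies on the path from $i$ to $j$. The set $J$ is *acyclic* if it is empty or has a join tree, and *cyclic* otherwise. Put

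$$\mathsf{Nb}(G)=\{i: A_i\cap G\neq\emptyset\},\qquad \mathsf{St}(G)=\{i:G\subseteq A_i\}.$$

The cover is *locally acyclic* if $\mathsf{Nb}(G)$ is acyclic for every group $G$ contained in some $A_i$.

**Proposition 3.2.** If $J$ is acyclic, $i\in J$ and $G\subseteq A_i$ is a group, then $J\cap\mathsf{Nb}(G)$ and $J\cap\mathsf{St}(G)$ are acyclic.

*Proof.* In a join tree of $J$, the parties having a given agent $a\in G$ form a subtree containing $i$. The two sets are the union and the intersection of these subtrees, so they are subtrees. ∎

Thus acyclic covers are locally acyclic, and local acyclicity need only be tested for $G=A_i$. If the $A_i$ are the edges of a graph, acyclicity means that the graph is a forest, and local acyclicity means that it has no triangle.

Let $X_0,\dots,X_{m-1}$ be non-empty, pairwise disjoint sets of agents, with $m\ge3$ and indices taken modulo $m$. Party $i$ *sees* $l$ if $X_l\subseteq A_i$. The sets form a *ring for* $J$ if

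- for each $l$, some party in $J$ sees both $l$ and $l+1$;
- for each party in $J$, the indices it sees lie in some set $\{l,l+1\}$.

**Proposition 3.3.** Every cyclic set $J$ has a ring.

*Proof.* Form the graph on $\bigcup_{j\in J}A_j$ in which two agents are adjacent if they lie in a common $A_j$ with $j\in J$. By [3], $J$ is acyclic if this graph is chordal and each clique lies in such an $A_j$.

If there is a chordless cycle of length at least four, its vertices, taken as singletons, form a ring. Otherwise take a minimal clique lying in no such $A_j$. It has at least three elements. Any partition of it into three non-empty sets is a ring. ∎

**Definition 3.4.** A *family over* $\mathcal H$ is a sequence $(\varphi_i)_{i\in I}$ with $\varphi_i\in\mathcal L(A_i)$. It is *inconsistent* if $\bigwedge_i\varphi_i$ is. A prime formula is *shared* if it belongs to the languages of at least two parties. A *joint interpolant* of the family is a sequence $(\theta_i)_{i\in I}$ such that:

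1. $\theta_i$ is a Boolean combination of shared prime formulas of $\mathcal L(A_i)$;
2. $\varphi_i\to\theta_i$ is valid;
3. $\bigwedge_i\theta_i$ is propositionally unsatisfiable, with prime formulas treated as variables.

Pointed models $(M_i,w_i)$ over $A_i$ are *compatible* if $w_i\sim_{A_i\cap A_j}w_j$ for all $i,j$.

Only inconsistent families have joint interpolants. For two parties, having one is the same as having an interpolant for $\varphi_1\to\neg\varphi_2$ in $\mathcal L(A_1\cap A_2)$.

**Proposition 3.5.** A family $(\varphi_i)$ has no joint interpolant if and only if there are compatible $\mathbf L$-models with $M_i,w_i\models\varphi_i$.

*Proof.* Suppose that such models and a joint interpolant both exist. Give each prime Boolean component of $\theta_i$ its truth value at $w_i$. A component of both $\theta_i$ and $\theta_j$ lies in $\mathcal L(A_i\cap A_j)$, so this assignment is well defined. It satisfies every $\theta_i$, a contradiction.

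Conversely, suppose there is no joint interpolant. Let $\Theta_i$ be the set of formulas satisfying conditions 1 and 2 for $i$. It is closed under conjunction. By propositional compactness, some assignment $v$ to the shared prime formulas satisfies every $\Theta_i$.

Let $\Delta_i$ consist of the shared prime formulas of $\mathcal L(A_i)$ that $v$ makes true, and the negations of those it makes false. Then $\{\varphi_i\}\cup\Delta_i$ is finitely satisfiable. Otherwise the negation of a finite conjunction from $\Delta_i$ would lie in $\Theta_i$.

Take $\omega$-saturated pointed $\mathbf L$-models $(M_i,w_i)$ of these sets. For $i\ne j$, the worlds $w_i$ and $w_j$ agree on $\mathcal L(A_i\cap A_j)$. By Fact 2.3 the models are compatible. ∎

*Example.* For the three formulas in the introduction, take a single $\{a,b\}$-edge, a single $\{a\}$-edge, and a $\{b\}$-edge followed by a $\{c\}$-edge. Make all variables false. These trees are compatible models of the three formulas, so there is no joint interpolant in $\mathbf K_D$.

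Although all variables are shared, agents can simulate private ones. Fix a set $E$ of agents and pairwise disjoint sets $X_l$ of agents. Declare some variables *private*, each to one set $X_l\not\subseteq E$. Enumerate each such set as $x_1,\dots,x_s$, without repetition and with $x_1\notin E$. Let $\alpha^\sharp$ result from $\alpha$ by replacing each variable $q$ private to $X_l$ with

$$\langle K_{x_1}\rangle\cdots\langle K_{x_s}\rangle q .$$

For models over $E$, let $\approx_B$ be bisimilarity with respect to the groups contained in $B\cap E$, the non-private variables, and the variables private to sets $X_l\subseteq B$.

**Lemma 3.6.** Each $\mathbf{KT}_D$-model $M$ over $E$ yields a $\mathbf{KT}_D$-model $M^\sharp$ over $\mathsf{Agt}$ that contains its worlds and is an $\mathbf{S5}_D$-model if $M$ is. For worlds of the original models:

1. $M,w\models\alpha$ if and only if $M^\sharp,w\models\alpha^\sharp$, for $\alpha\in\mathcal L(E)$;
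2. $M,w\approx_BM',w'$ implies $M^\sharp,w\sim_BM'^\sharp,w'$.

*Proof.* For each world $y$ and each $X_l\not\subseteq E$, attach an *$l$-path* $y=y_0,y_1,\dots,y_s$, in which $y_1,\dots,y_s$ are new. Relate $y_{j-1}$ and $y_j$ in both directions by $R_{\{x_j\}}$. Keep the old relations and make all relations reflexive. Non-private variables keep their extensions. A variable $q$ private to $X_l$ now holds exactly at the ends of the $l$-paths of those $y$ with $M,y\models q$.

Each world lies on at most one new $x$-edge for a given agent $x$, and an old world does so only if $x\notin E$. So equivalence relations remain equivalence relations, and old worlds gain no $R_G$-successors for $G\subseteq E$.

A walk witnessing $q^\sharp$ at an old world $y$ must enter an $l$-path through its $x_1$-edge. Only its first step uses $x_1$, so it ends in the $l$-path of $y$ itself. Hence $q^\sharp$ holds at $y$ exactly when $M,y\models q$. Claim 1 follows by induction.

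For claim 2, let $Z$ witness $\approx_B$. Add the pairs $(y_j,y'_j)$ on corresponding paths whenever $yZy'$ and $x_1,\dots,x_j\in B$. The ends of $l$-paths are paired only if $X_l\subseteq B$, and then their valuations agree. The result is a $B$-bisimulation. ∎

## 4 Main Theorem of Joint Interpolation

**Theorem 4.1.** Let $\mathcal H$ be locally acyclic and let $(M_i,w_i)_{i\in I}$ be compatible $\mathbf L$-models. Then there is an $\mathbf L$-model $(M,w)$ with $w\sim_{A_i}w_i$ for every $i$.

*Proof.* A *tuple on* a non-empty set $J\subseteq I$ is a sequence $\bar u=(u_j)_{j\in J}$ of worlds $u_j$ of $M_j$, with $u_i\sim_{A_i\cap A_j}u_j$ for all $i,j\in J$.

Let $G$ be a group contained in $A_i$ for some $i\in J$. A *$G$-successor* of $\bar u$ is a tuple $\bar v$ on $J\cap\mathsf{Nb}(G)$ such that $u_jR_{G\cap A_j}v_j$ for all its indices $j$. If $J=I$ or $J$ is acyclic, then $J\cap\mathsf{Nb}(G)$ is acyclic, by the hypothesis or by Proposition 3.2.

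*Claim.* Suppose $J=I$ or $J$ is acyclic. If $i\in J$, $G\subseteq A_i$ and $u_iR_Gv$, then $\bar u$ has a $G$-successor with $v_i=v$.

Root a join tree of $J\cap\mathsf{Nb}(G)$ at $i$, and define $\bar v$ from the root downwards. Let $j$ have parent $k$. Then $G\cap A_j\subseteq A_i\cap A_j\subseteq A_k$. So $G\cap A_j$ is contained both in $G\cap A_k$ and in $A_k\cap A_j$. The first inclusion gives $u_kR_{G\cap A_j}v_k$. The second lets us choose $v_j$ with

$$u_jR_{G\cap A_j}v_j\qquad\text{and}\qquad v_j\sim_{A_k\cap A_j}v_k .$$

For any two indices $j,j'$, every party on the path between them has all agents of $A_j\cap A_{j'}$. Composing bisimulations shows that $\bar v$ is a tuple. This proves the claim.

Let $\mathcal T$ be the tree of finite sequences $\bar u^0G_1\bar u^1\cdots G_n\bar u^n$, where $\bar u^0=(w_i)_{i\in I}$ and $\bar u^s$ is a $G_s$-successor of $\bar u^{s-1}$. The edge into this node has label $G_n$. The node has the valuation common to the components of $\bar u^n$. Every index set that occurs is $I$ or is acyclic.

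Fix $j$. Relate a node with last tuple $\bar u$ to $u_j$ whenever $j$ is an index of $\bar u$. This is an $A_j$-bisimulation. The back condition is the claim. For the forth condition, consider an edge whose label $G$ includes a group $H\subseteq A_j$. Then $j$ remains an index, and $u_jR_{G\cap A_j}v_j$ implies $u_jR_Hv_j$.

By Lemma 2.5, $\mathcal T^{\mathbf L}$ is the required model. ∎

**Proposition 4.2.** If $\mathcal H$ is not locally acyclic, some family over $\mathcal H$ is inconsistent in $\mathbf K_D$ and has compatible $\mathbf{S5}_D$-models.

*Proof.* Choose a group $E\subseteq A_{i_0}$ with $\mathsf{Nb}(E)$ cyclic, and a ring $X_0,\dots,X_{m-1}$ for $\mathsf{Nb}(E)$. Take variables $q_0,\dots,q_{m-1}$. Call $l$ and $q_l$ *inner* if $X_l\subseteq E$. Party $i_0$ sees all inner indices, so there are at most two, and two such indices are consecutive.

*The constraints.* We define propositional formulas $C_l(q_l,q_{l+1})$.

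- If no index is inner, let $C_l$ be $q_l\leftrightarrow q_{l+1}$ for $l<m-1$, and let $C_{m-1}$ be $q_{m-1}\leftrightarrow\neg q_0$.
- Otherwise, rotate the indices so that the non-inner ones are $1,\dots,n$, where $n\in\{m-2,m-1\}$. Let $C_l$ be $q_l\to q_{l+1}$ for $0\le l<n$, and let $C_n$ be $\neg(q_n\wedge q_{n+1})$. If $n=m-2$, let $C_{m-1}$ be $\top$.

In both cases the following hold.

- (C1) No assignment making the inner variables true satisfies all $C_l$.
- (C2) Each single $C_l$ is satisfied by such an assignment.
- (C3) Given any value of one of $q_l,q_{l+1}$, some value of the other satisfies $C_l$. If that other variable is inner, the value false does.

*The formulas.* Make each non-inner $q_l$ private to $X_l$, and let $p$ be a further, non-private variable. Let $C_l^\top$ be $C_l$ with its inner variables replaced by $\top$. If $i\in\mathsf{Nb}(E)$ sees $l$ and $l+1$, put

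$$\psi_i=D_{E\cap A_i}(p\to C_l^\top).$$

For all other parties put $\psi_i=\top$. Then add the conjunct $\langle D_E\rangle p$ to $\psi_{i_0}$.

We have $\psi_i^\sharp\in\mathcal L(A_i)$. If all $\psi_i$ held at one world, some $R_E$-successor would satisfy every $C_l^\top$, contrary to (C1). By substitution, $(\psi_i^\sharp)$ is inconsistent in $\mathbf K_D$.

*The models.* An *$i$-state* is a pair $(G,u)$, where $G\subseteq E\cap A_i$ is a group and $u$ assigns values to the $q_l$ seen by $i$. We require two things: each inner $q_l$ seen by $i$ is true exactly if $X_l\subseteq G$, and $u$ satisfies $C_l$ if $i$ sees $l$ and $l+1$. Parties outside $\mathsf{Nb}(E)$ have no states.

The model $M_i$ over $E$ consists of a root $r_i$ and the $i$-states. One $R_H$-class consists of $r_i$ and all $(G,u)$ with $H\subseteq G$. The other classes are singletons. At $(G,u)$, the true variables are $p$ and the non-inner variables made true by $u$. At $r_i$ all variables are false.

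A state in the $R_{E\cap A_i}$-class of the root has $G=E\cap A_i$. Its assignment therefore makes true all inner variables seen by $i$. By (C2), there is an $i_0$-state with $G=E$. Hence $M_i,r_i\models\psi_i$ for every $i$.

*Compatibility.* Let $B=A_i\cap A_j$. Relate $r_i$ to $r_j$. Relate states $(G,u)$ and $(G',u')$ if $G\cap B=G'\cap B$ and $u,u'$ agree on their common domain.

Every $i$-state $(G,u)$ with $G\cap B\ne\emptyset$ has a partner. Indeed, put $G'=G\cap B$, and copy $u$ on the variables seen by both parties. This respects the requirement on inner variables, since the corresponding $X_l$ lie in $B$. An inner variable seen by $j$ but not by $i$ is required to be false, since $G'\subseteq A_i$. Suppose $j$ sees $l$ and $l+1$. If $i$ sees both, then $C_l$ already holds. Otherwise (C3) lets us complete $u'$. The same argument applies with $i$ and $j$ exchanged.

For a group $H\subseteq B\cap E$, related worlds either both lie in the $R_H$-classes of the roots, or both have singleton classes. Thus $r_i\approx_Br_j$. By Lemma 3.6, the $A_i$-reducts of the models $M_i^\sharp$ are compatible $\mathbf{S5}_D$-models of the formulas $\psi_i^\sharp$. ∎

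**Theorem 4.3.** Let $\mathbf L\in\{\mathbf K_D,\mathbf{KD}_D,\mathbf{KT}_D,\mathbf{S5}_D\}$. For every cover $\mathcal H$, the following are equivalent:

1. $\mathcal H$ is locally acyclic;
2. for all compatible $\mathbf L$-models $(M_i,w_i)$, some $\mathbf L$-model $(M,w)$ has $w\sim_{A_i}w_i$ for every $i$;
3. every inconsistent family over $\mathcal H$ has a joint interpolant.

*Proof.* Theorem 4.1 gives 1 ⇒ 2. Under condition 2, a family with compatible models is consistent, so Proposition 3.5 gives 2 ⇒ 3. Every $\mathbf{S5}_D$-model is an $\mathbf L$-model, so Propositions 4.2 and 3.5 give 3 ⇒ 1. ∎

**Corollary 4.4.** Allow only the modalities $K_a$, both in formulas and in interpolants. Then every inconsistent family over $\mathcal H$ has a joint interpolant if and only if $\mathsf{St}(\{a\})$ is acyclic for every agent $a$.

*Proof.* The proofs above use only that singletons are groups and that non-empty subsets of groups are groups. They therefore hold when "group" means "singleton". Finally, $\mathsf{Nb}(\{a\})=\mathsf{St}(\{a\})$. ∎

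*Remark.* The uniformity sought in [19] does not extend to three parties: in general, $\theta_i$ cannot be chosen from $\varphi_i$ alone. In $\mathbf K_D$, take the cover $\{a\},\{a,b\},\{b\}$ and the families $K_aq,\ \langle D_{\{a,b\}}\rangle\top,\ K_b\neg q$. Any candidate $\theta$ for the middle party holds at the root of a single $\{a,b\}$-edge. It still holds when that edge is split into an $\{a\}$-edge and a $\{b\}$-edge with different endpoints. So $\theta\wedge K_aq\wedge K_b\neg q$ is consistent whenever $q$ does not occur in $\theta$.

## 5 Joint Interpolants in $\mathbf K_D$, $\mathbf{KD}_D$ and $\mathbf{KT}_D$

For a fixed cover $\mathcal H$, let $\mathrm{JI}(\mathbf L,\mathcal H)$ be the problem of deciding whether a given family has a joint interpolant. The class TOWER consists of the problems decidable in time, or equivalently space, bounded by a tower of exponentials of elementary height [17]. Hardness for this class refers to elementary reductions.

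### 5.1 Upper bounds

In this subsection $\mathbf L\in\{\mathbf K_D,\mathbf{KD}_D,\mathbf{KT}_D\}$. Satisfiability in $\mathbf L$ is PSPACE-hard already for one agent [12]. It is in PSPACE by the usual depth-first tableau, in which a $G$-successor inherits the formulas under $D_H$ for all $H\subseteq G$.

**Proposition 5.1.** If $\mathsf{St}(\{a\})$ is acyclic for every $a$, then $\mathrm{JI}(\mathbf L,\mathcal H)$ is in PSPACE.

*Proof.* By Proposition 3.2, every $\mathsf{St}(G)$ is acyclic. For $\mathsf{St}(G)\neq\emptyset$, we define a finite tree $\mathcal U_G$ by recursion on $|G|$. Each vertex $v$ carries a party $i(v)$ and a group $G(v)\subseteq A_{i(v)}$.

Start with a join tree of $\mathsf{St}(G)$. Its vertices are the *top* vertices, and they carry the group $G$. For each top vertex $v$ and each group $H\subsetneq G$, take a new copy of $\mathcal U_H$. Join $v$ to the top vertex of this copy that has the same party. These trees do not depend on the input. They have the following property.

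> (∗) If $H=G(v)\cap A_j\ne\emptyset$, there is a vertex $u$ with $i(u)=j$ and $G(u)=H$ such that every party on the path from $v$ to $u$ has all agents of $A_{i(v)}\cap A_j$.

To find $u$, first step to the attached copy of $\mathcal U_H$ if $H\ne G(v)$. Then follow the join tree of $\mathsf{St}(H)$.

A *description* assigns truth values to the prime subformulas of each $\varphi_i$, using one common valuation for the variables. Let $t_i$ be the resulting set of true subformulas of $\varphi_i$. We require $\varphi_i\in t_i$. For $\mathbf{KT}_D$ we also require that $D_H\psi\in t_i$ implies $\psi\in t_i$.

A *demand* is a triple $(i,G,\chi)$ such that $D_G\chi$ is a subformula of $\varphi_i$ outside $t_i$. For $\mathbf{KD}_D$, each $(i,\{a\},\bot)$ with $a\in A_i$ is also a demand. The demand is *met* if there are pointed $\mathbf L$-models $(M_v,y_v)$ over $A_{i(v)}$, for $v\in\mathcal U_G$, such that:

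- $y_u\sim_{A_{i(u)}\cap A_{i(v)}}y_v$ for adjacent $u,v$;
- $y_v\models\psi$ whenever $D_H\psi\in t_{i(v)}$ and $H\subseteq G(v)$;
- $y_v\models\neg\chi$ at the top vertex $v$ with party $i$.

We claim that the family has compatible models if and only if some description has all its demands met.

Given compatible models, take the description true at their distinguished worlds $w_i$. For a demand $(i,G,\chi)$, put an $R_G$-successor of $w_i$ falsifying $\chi$ at the top vertex with party $i$. Move outwards through $\mathcal U_G$, always choosing $y_v$ as an $R_{G(v)}$-successor of $w_{i(v)}$. Along an edge of a join tree, use compatibility. On entering an attached copy, keep the same world. This meets the demand.

Conversely, suppose all demands are met. Let $M_j$ be the disjoint union of all $M_v$ with $i(v)=j$, over all demands, together with a new root $w_j$ carrying the common valuation. Put $w_jR_Hy_v$ exactly when $H\subseteq G(v)$. For $\mathbf{KT}_D$, add loops at $w_j$. This is an $\mathbf L$-model. By induction on subformulas of $\varphi_j$, those true at $w_j$ are exactly the members of $t_j$.

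If $w_iR_Hy_v$ and $H\subseteq A_i\cap A_j$, then (∗) gives $y_u$ with $w_jR_Hy_u$ and $y_v\sim_{A_i\cap A_j}y_u$. Loops at the roots match each other. So the models are compatible, and the claim follows.

It remains to test a demand. At each vertex $v$, rename the agent $a$ as $(a,C)$, where $C$ is the connected component of $v$ among the vertices whose party has $a$. The renamed sets form a cover with join tree $\mathcal U_G$. The first requirement above is exactly compatibility for this cover. By Theorem 4.1, the demand is met if and only if the conjunction of the renamed formulas in the other two requirements is satisfiable.

This conjunction has polynomial size. So all descriptions and demands can be checked in polynomial space, and Proposition 3.5 finishes the proof. ∎

**Proposition 5.2.** For every cover, $\mathrm{JI}(\mathbf L,\mathcal H)$ is in TOWER.

*Proof.* Let $d$ bound the modal depth of the $\varphi_i$. We may make all variables outside the input false. We show that compatible models exist as soon as there are $\mathbf L$-models $(M_i,w_i)$ of the $\varphi_i$ that are pairwise $d$-bisimilar for $A_i\cap A_j$.

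Unravel each $M_i$ into the labelled tree of paths $u_0G_1u_1\cdots G_nu_n$ from $w_i$, with $n\le d$. Add loops for all groups at the paths of length $d$, and for $\mathbf{KT}_D$ at all paths. The result is an $\mathbf L$-model. A path of length $n$ is $(d-n)$-bisimilar to its last world, so the root satisfies $\varphi_i$.

In the models for $i$ and $j$, relate paths of equal length $n$ whose last worlds are $(d-n)$-bisimilar for $A_i\cap A_j$. This is an $(A_i\cap A_j)$-bisimulation.

The $d$-bisimulation classes over the input variables, with their characteristic formulas, can be listed within a tower of linear height. It suffices to try every choice of one $\mathbf L$-satisfiable class for each party. ∎

### 5.2 Simulating time by a cyclic star

Here $\mathbf L$ is again any of the four logics. Fix a non-empty set $E$ of agents. Consider formulas $\alpha\in\mathcal L(E)$ over disjoint sets of variables $P$, $Q$ and $Q'=\{q':q\in Q\}$.

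We evaluate them on a frame with valuations $(V_t)_{t\in\mathbb Z}$ of $P\cup Q$ that agree on $P$. At *time* $t$, the variable $q$ denotes $V_t(q)$, and $q'$ denotes $V_{t+1}(q)$. A formula holds *always* at a world if it holds there at every time.

**Definition 5.3.** A *run* of $\alpha$ is such a structure with a world $r$ at which $\alpha$ holds always. It is *homogeneous* if:

- all relations are reflexive;
- some automorphism $f$ of the frame fixes $r$ and satisfies $y\in V_{t+1}(q)\Leftrightarrow f(y)\in V_t(q)$, for all $t$ and all $q\in P\cup Q$;
- for each $B\subsetneq E$, no variable of $Q$ ever holds at $r$ or at a world reachable from $r$ by groups contained in $B$.

**Lemma 5.4.** Suppose $\mathsf{St}(E)$ is cyclic. From $\alpha$ one can compute in polynomial time a family $(\varphi_i)$ with these properties.

1. If $\alpha$ has a homogeneous run on an $\mathbf L$-frame, then $(\varphi_i)$ has compatible $\mathbf L$-models.
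2. If $(\varphi_i)$ has compatible models, then $\alpha$ has a run. If they are $\mathbf{S5}_D$-models, the run can be taken on an $\mathbf{S5}_D$-frame.

*Proof.* Take a ring $X_0,\dots,X_{m-1}$ for $\mathsf{St}(E)$. No $X_l$ lies in $E$, since a party in $\mathsf{St}(E)$ that sees $l+1$ and $l+2$ does not see $l$.

Let $Q^l=\{q^l:q\in Q\}$ be a copy of $Q$ private to $X_l$. Obtain $\alpha_l$ from $\alpha$ by replacing $q$ with $q^l$ and $q'$ with $q^{l+1}$. Put $\varphi_i=\alpha_l^\sharp$ if $i\in\mathsf{St}(E)$ sees $l$ and $l+1$. Put $\varphi_i=\top$ for the other parties.

(1) Let every $M_i$ have the frame of the run and its valuation of $P$. If $i\in\mathsf{St}(E)$ sees $l$ and $l+1$, interpret $Q^{l+1}$ in $M_i$ by $V_1$. In all other cases, interpret the copies of $Q$ by $V_0$. All further variables are false. Then $M_i,r\models\alpha_l$ for the relevant parties.

Let $B=A_i\cap A_j$. We check that $M_i,r\approx_BM_j,r$. If $E\not\subseteq B$, use the identity on the worlds reachable from $r$ by groups contained in $B\cap E$. If $E\subseteq B$, both parties lie in $\mathsf{St}(E)$. When they see two common indices, $M_i=M_j$. When they see at most one, the identity, $f$ or $f^{-1}$ is a suitable bisimulation. Now apply Lemma 3.6.

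(2) For each $t\in\mathbb Z$, choose a party in $\mathsf{St}(E)$ that sees $t$ and $t+1$ modulo $m$. Let $(M^t,w^t)$ be its model. A *thread* is a sequence $(y_t)_{t\in\mathbb Z}$ of worlds $y_t$ of $M^t$ such that

$$y_t\sim_{E\cup X_{t+1}}y_{t+1}\qquad\text{for all }t .$$

By compatibility, $r=(w^t)_t$ is a thread. Define $R_G$ on threads componentwise, for $G\subseteq E$. These relations are equivalences if the given ones are.

Each projection to $M^t$ is a bounded morphism of frames over $E$. Indeed, an $R_G$-successor of $y_t$ extends to a successor thread by applying bisimilarity repeatedly in both directions.

Variables of $P$ are constant along threads, which defines their valuation. For $q\in Q$, let $V_t(q)$ consist of the threads with $M^t,y_t\models(q^t)^\sharp$. Since $(q^{t+1})^\sharp\in\mathcal L(X_{t+1})$, a thread lies in $V_{t+1}(q)$ exactly when $M^t,y_t\models(q^{t+1})^\sharp$. Therefore $M^t,w^t\models\alpha_t^\sharp$ implies that $\alpha$ holds at $r$ at time $t$. ∎

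Next we build clocks with very long periods. Fix agents $c_0,c_1,\dots\in E$, with repetitions allowed, and variables $p_0,p_1,\dots\in P$. All other unprimed variables in this construction belong to $Q$. Put

$$\Box_n\psi=K_{c_n}(p_n\to\psi),\qquad \Diamond_n\psi=\neg\Box_n\neg\psi .$$

Formulas of *level* $0$ are propositional. Those of level $n+1$ are Boolean combinations of variables and formulas $\Box_n\psi$ with $\psi$ of level $n$.

An *$n$-tree* is a finite labelled tree, with valuations $V_t$, whose root has level $n$. The children of a node of level $k+1$ have level $k$ and are attached by $\{c_k\}$-edges. The variable $p_k$ holds exactly at level $k$.

A formula $\gamma$ of level $n$, with a distinguished variable $e$, is an *$N$-clock* if:

- wherever $\gamma$ holds always, the times at which $e$ holds form a residue class modulo $N$;
- $\gamma$ holds always at the root of some $n$-tree.

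We call those times *ticks*. Shifting time in the $n$-tree realizes every residue class.

A *system* consists of a finite set $T$ of tiles, a set $T_0\subseteq T$ of *marked* tiles, and relations $\mathsf{Hor},\mathsf{Ver}\subseteq T^2$. An *$N$-solution* is a sequence $(\tau_t)_{t\in\mathbb Z}$ whose marked positions form one residue class modulo $N$, and which satisfies

$$(\tau_t,\tau_{t+1})\in\mathsf{Hor},\qquad(\tau_t,\tau_{t+N})\in\mathsf{Ver}\qquad\text{for all }t .$$

We may assume that no pair in $\mathsf{Ver}$ has exactly one marked tile, since no solution uses such a pair.

**Lemma 5.5.** Given an $N$-clock $\gamma$ of level $n$ and a system, one can construct a formula $\lambda$ of level $n+1$, with the tiles among its variables, such that:

1. wherever $\lambda$ holds always, exactly one tile holds at each time, and these tiles form an $N$-solution;
2. every $N$-solution arises in this way at the root of an $(n+1)$-tree.

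The formula $\lambda$ consists of one copy of $\gamma$ and polynomially many further symbols in the size of the system.

*Proof.* Take fresh variables $\tau$ and $\mu_\tau$ for $\tau\in T$. Let $\mathsf{one}(T)$ and $\mathsf{one}(\mu)$ say that exactly one variable of the respective kind holds. Write $[\,\cdot\,]$ for the truth constant of a condition. Let $\lambda$ be the conjunction of

$$\mathsf{one}(T)\wedge\bigvee_{(\sigma,\tau)\in\mathsf{Hor}}(\sigma\wedge\tau'),$$

$$\Box_n(\gamma\wedge\mathsf{one}(\mu))\ \wedge\ \Diamond_ne\ \wedge\ \Diamond_n\bigvee_{\sigma\in T_0}\mu_\sigma ,$$

and, for all $\sigma,\tau\in T$,

$$\tau\to\Box_n\Big(\mu_\sigma\to\big(e\wedge[(\sigma,\tau)\in\mathsf{Ver}]\wedge\mu'_\tau\big)\vee\big(\neg e\wedge[\{\sigma,\tau\}\not\subseteq T_0]\wedge\mu'_\sigma\big)\Big).$$

(1) Suppose $\lambda$ holds always at $y$. The first line gives tiles $\tau_t$ satisfying $\mathsf{Hor}$. Call the $c_n$-successors of $y$ that satisfy $p_n$ its *children*. This set does not depend on time. Each child ticks with period $N$. At time $t$, its $\mu$-variables store the tile that $y$ had at the child's last tick strictly before $t$.

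For every $t$, some child ticks at $t$. At time $t+N$ it ticks again while storing $\tau_t$, which gives $(\tau_t,\tau_{t+N})\in\mathsf{Ver}$. Some child stores a marked tile, so some $\tau_t$ is marked. Then $\tau_{t+kN}$ is marked for every $k\in\mathbb Z$. A child ticking at these times forbids marked tiles at all other times.

(2) Attach $N$ trees for $\gamma$ to a new root, one for each residue class. Give the root the tiles of the solution, and let each child store tiles as just described. All conjuncts then hold always. ∎

**Proposition 5.6.** The problem $\mathrm{JI}(\mathbf L,\mathcal H)$ is TOWER-hard in each of these cases:

1. $\mathbf L\ne\mathbf{S5}_D$, and $\mathsf{St}(E)$ is cyclic for some $E$ with $|E|=1$;
2. $\mathbf L=\mathbf{S5}_D$, and $\mathsf{St}(E)$ is cyclic for some $E$ with $|E|=2$.

*Proof.* In case 1, let every $c_k$ be the agent in $E$. In case 2, let the $c_k$ alternate between the two agents.

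*Clocks.* Put $N_0=2$ and $N_{n+1}=N_n2^{N_n}$. The formula $e'\leftrightarrow\neg e$ is an $N_0$-clock of level $0$.

For the inductive step, use the following fixed system. Its tiles are the triples $(s,b,c)\in\{0,1\}^3$ in which $s=1$ implies $c=1$. They record a start mark, a bit and a carry. A tile is marked if $s=1$. A pair $((s,b,c),(\tilde s,\tilde b,\tilde c))$ lies

- in $\mathsf{Hor}$ if $\tilde s=1$ or $\tilde c=b\wedge c$;
- in $\mathsf{Ver}$ if $\tilde s=s$ and $\tilde b=b\oplus c$.

Its $N$-solutions are exactly the sequences of $N$-bit blocks that count upwards modulo $2^N$. Apply Lemma 5.5 to this system and the $N_n$-clock. Add a conjunct saying that a fresh variable $e$ holds exactly when the current tile has $b=c=1$ and the next tile is marked. This happens exactly at the end of each block of ones. We obtain an $N_{n+1}$-clock of level $n+1$. The size of the $n$th clock is polynomial in $n$.

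*Computations.* Take a language in TOWER, decided by a deterministic one-tape machine. For an input $x$, choose $n$, elementary in $|x|$, such that $N_n$ exceeds the space used on $x$ by at least two.

The usual tiling encoding gives a system and a tile $\tau_*$ such that $x$ is accepted exactly when $\tau_*$ occurs in some $N_n$-solution. Each block starting with a marked tile is a row. The marked tile $\tau_*$ forces its row to encode the initial configuration, and each configuration forces the next. Accepting configurations repeat for ever, and rejecting states have no tiles. Dummy rows may fill the time before the initial row.

Let $\lambda$ be given by Lemma 5.5 for this system and the $N_n$-clock. Put

$$\alpha=\Box_{n+2}\Box_{n+1}\lambda\ \wedge\ \Diamond_{n+2}\Diamond_{n+1}\tau_* .$$

In any run of $\alpha$, the world that witnesses $\tau_*$ at time $0$ satisfies $\lambda$ always. So $x$ is accepted.

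Conversely, let $x$ be accepted. Take an $(n+1)$-tree $Y$ realizing a solution that contains $\tau_*$. Form a tree with root $r$ and a single child $r'$, joined by a $\{c_{n+2}\}$-edge. Attach the copies $Y\times\{s\}$, for $s\in\mathbb Z$, below $r'$ by $\{c_{n+1}\}$-edges. No variable holds at $r$, and only $p_{n+2}$ holds at $r'$. At time $t$, give $(y,s)$ the valuation that $y$ has at time $s+t$.

Take the $\mathbf{KT}_D$-closure in case 1 and the $\mathbf{S5}_D$-closure in case 2. At a node of level $k+1$, the operator $\Box_k$ still ranges over exactly its children. In case 2 this uses the alternation of the $c_k$. At each time some copy has $\tau_*$ at its root, so we have a run of $\alpha$. It is homogeneous: let $f$ fix $r$ and $r'$ and send $(y,s)$ to $(y,s+1)$. A proper subset of $E$ reaches at most $r$ and $r'$.

By Lemma 5.4 and Proposition 3.5, $x$ is accepted exactly when the resulting family has no joint interpolant. The class TOWER is closed under complement. ∎

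### 5.3 Main theorem of $\mathbf K_D$, $\mathbf{KD}_D$ and $\mathbf{KT}_D$

**Theorem 5.7.** Let $\mathbf L\in\{\mathbf K_D,\mathbf{KD}_D,\mathbf{KT}_D\}$ and let $\mathcal H$ be a fixed cover.

1. If $\mathsf{St}(\{a\})$ is acyclic for every agent $a$, then $\mathrm{JI}(\mathbf L,\mathcal H)$ is PSPACE-complete.
2. Otherwise $\mathrm{JI}(\mathbf L,\mathcal H)$ is TOWER-complete. In this case no elementary function of the input size bounds the size of a smallest joint interpolant, when one exists.

*Proof.* If all formulas but one are $\top$, a joint interpolant exists exactly when the remaining formula is unsatisfiable. This gives PSPACE-hardness. The other bounds are Propositions 5.1, 5.2 and 5.6.

With an elementary size bound, we could try all candidate interpolants, up to renaming of variables outside the input, in elementary time. No TOWER-hard problem is elementary [17]. ∎

The second case occurs for the three parties $\{c,x,y\}$, $\{c,y,z\}$ and $\{c,z,x\}$.

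## 6 Joint Interpolants in $\mathbf{S5}_D$

In $\mathbf{S5}_D$, a single operator $K_a$ controls arbitrarily long paths that alternate between the groups $\{a,b\}$ and $\{a,c\}$. Combined with the time supplied by a cyclic star, this gives a grid.

**Theorem 6.1.** If $\mathsf{St}(E)$ is cyclic for some set $E$ of three agents, then $\mathrm{JI}(\mathbf{S5}_D,\mathcal H)$ is undecidable. No computable function of the input size bounds the size of a smallest joint interpolant, when one exists.

*Proof.* Let $E=\{a,b,c\}$, $G_0=\{a,b\}$ and $G_1=\{a,c\}$. Given $(T,\mathsf{Hor},\mathsf{Ver})$, a *tiling* is a map $g:\mathbb Z\times\mathbb N\to T$ such that, for all $t$ and $n$,

$$(g(t,n),g(t+1,n))\in\mathsf{Hor},\qquad (g(t,n),g(t,n+1))\in\mathsf{Ver}.$$

By compactness, a tiling exists exactly when the whole plane can be tiled. This is undecidable [4].

Let $P=\{p_0,p_1\}$ and $Q=T$. For $k\in\{0,1\}$, let $\beta_k$ say that $p_k$ implies the conjunction of

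$$\mathsf{one}(T),\qquad\bigvee_{(\sigma,\tau)\in\mathsf{Hor}}(\sigma\wedge\tau'),\qquad\langle D_{G_k}\rangle p_{1-k},$$

$$\bigwedge_{\sigma\in T}\Big(\sigma\to D_{G_k}\big(p_{1-k}\to\bigvee_{(\sigma,\tau)\in\mathsf{Ver}}\tau\big)\Big).$$

Put

$$\alpha=\langle K_b\rangle\langle K_c\rangle\langle K_a\rangle p_0\ \wedge\ K_bK_cK_a(\beta_0\wedge\beta_1).$$

Suppose $\alpha$ has a run on an $\mathbf{S5}_D$-frame. Choose a path $r\,R_{\{b\}}\,r'\,R_{\{c\}}\,r''\,R_{\{a\}}\,y_0$ with $p_0$ true at $y_0$. The formula $\beta_0\wedge\beta_1$ holds always throughout the $R_{\{a\}}$-class of $r''$.

We can therefore choose inductively an $R_{G_{n\bmod2}}$-successor $y_{n+1}$ of $y_n$ satisfying $p_{(n+1)\bmod2}$. It remains in that class, since $a\in G_0\cap G_1$. Let $g(t,n)$ be the tile at $y_n$ at time $t$. Then $g$ is a tiling.

Conversely, let $g$ be a tiling. Form a labelled tree on $\{r,r',r''\}\cup(\mathbb Z\times\mathbb N)$ with edges

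$$r\xrightarrow{\{b\}}r'\xrightarrow{\{c\}}r''\xrightarrow{\{a\}}(s,0),\qquad (s,n)\xrightarrow{G_{n\bmod2}}(s,n+1),$$

and take its $\mathbf{S5}_D$-closure. No variable holds at $r$, $r'$ or $r''$. At time $t$, the variables true at $(s,n)$ are $p_{n\bmod2}$ and $g(s+t,n)$.

The $R_{G_{n\bmod2}}$-class of $(s,n)$ is $\{(s,n),(s,n+1)\}$. So $\beta_0\wedge\beta_1$ holds always at every world, and we have a run of $\alpha$. The shift $(s,n)\mapsto(s+1,n)$, fixing $r,r',r''$, is the required automorphism. Reaching any $(s,n)$ from $r$ requires all three agents. Thus the run is homogeneous.

By Lemma 5.4 and Proposition 3.5, a tiling exists exactly when the resulting family has no joint interpolant. Validity in $\mathbf{S5}_D$ is decidable, for example by the analytic cut property [14]. A computable size bound would therefore decide the problem. ∎

The theorem applies to the three parties $\{a,b,c,x,y\}$, $\{a,b,c,y,z\}$ and $\{a,b,c,z,x\}$. The next proposition shows that the undecidability depends on distributed knowledge.

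**Proposition 6.2.** If formulas and interpolants use only the modalities $K_a$, the existence of joint interpolants in **S5** is in TOWER for every cover.

*Proof.* Follow Proposition 5.2, with singletons as the only groups. Use the paths $u_0a_1u_1\cdots a_nu_n$ with $n\le d$ and $a_s\ne a_{s+1}$, and take the **S5**-closure. Each non-singleton $R_{\{a\}}$-class consists of a path and its one-step extensions by $a$. Hence a path of length $n$ is again $(d-n)$-bisimilar to its last world.

For $B=A_i\cap A_j$, relate two paths if they have the same sequence of agents, all from $B$, and their $s$th worlds are $(d-s)$-bisimilar for $B$ for every $s$. Steps by agents of $B$ to a parent, a sibling or a child can all be matched. So this is a $B$-bisimulation, and the same enumeration of $d$-bisimulation classes applies. ∎

## 7 Conclusion and Future Direction

In the four logics considered, agent-interpolation extends from two parties to exactly the locally acyclic covers (Theorem 4.3). For $\mathbf K_D$, $\mathbf{KD}_D$ and $\mathbf{KT}_D$, the stars of single agents determine the complexity of deciding whether a given conflict has a joint interpolant (Theorem 5.7). For $\mathbf{S5}_D$, a cyclic star of three agents makes that problem undecidable (Theorem 6.1).

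Two questions remain open. The first is the exact boundary of decidability for $\mathbf{S5}_D$. The problem is decidable on locally acyclic covers, where it coincides with inconsistency. It is TOWER-hard if a pair of agents has a cyclic star, and undecidable if a triple does. We do not determine decidability for the remaining covers.

The second question is proof-theoretic. The positive half of Theorem 4.3 uses compactness. It would be useful to extract joint interpolants for locally acyclic covers directly from derivations in the calculi of [14, 15, 19], with bounds on their size.

## References

1. E. Amir and S. McIlraith. Partition-based logical reasoning for first-order and propositional theories. *Artificial Intelligence* 162, 2005.
2. A. Atserias and P. G. Kolaitis. Consistency, acyclicity, and positive semirings. arXiv:2009.09488, 2020.
3. C. Beeri, R. Fagin, D. Maier and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM* 30, 1983.
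4. R. Berger. The undecidability of the domino problem. *Memoirs of the American Mathematical Society* 66, 1966.
5. M. Bílková. Uniform interpolation and propositional quantifiers in modal logics. *Studia Logica* 85, 2007.
6. M. Bílková, W. Fussner and R. Kuznets. Agent interpolation for knowledge. arXiv:2505.23401, 2025.
7. P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.
8. D. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. Elsevier, 2003.
9. J. Y. Halpern and M. Y. Vardi. The complexity of reasoning about knowledge and time. I. Lower bounds. *Journal of Computer and System Sciences* 38, 1989.
10. J. C. Jung and F. Wolter. Living without Beth and Craig: definitions and interpolants in the guarded and two-variable fragments. *LICS*, 2021.
11. H. J. Keisler and J. M. Keisler. Craig interpolation for networks of sentences. *Annals of Pure and Applied Logic* 163, 2012.
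12. R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6, 1977.
13. M. Marx. Interpolation in modal logic. *AMAST '98*, LNCS 1548.
14. R. Murai, S. Liu and K. Sano. Analytic cut in epistemic logics with distributed knowledge. *Advances in Modal Logic*, EPTCS 447, 2026. arXiv:2606.31886.
15. R. Murai and K. Sano. Craig interpolation of epistemic logics with distributed knowledge. *FoIKS*, 2020.
16. A. M. Pitts. On an interpretation of second order quantification in first order intuitionistic propositional logic. *Journal of Symbolic Logic* 57, 1992.
17. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016. arXiv:1312.5686.
18. L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
19. Y. Su. Uniform agent-interpolation of distributed knowledge. arXiv:2603.01146, 2026.
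20. N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications* 7, 1962.
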